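# The Statistical Price of Risk Aversion in Learning Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much accuracy is lost when the squared error of a bounded regression model is judged by a law-invariant convex risk measure instead of its mean. For Lipschitz risk measures we obtain two answers, valid for arbitrary model classes. If least squares can be solved with excess loss $r$ from $n$ samples, then the risk measure can be minimized with excess $\tilde O(r^{3/4}+n^{-1/2})$, and neither exponent can be improved. If a black box minimizes expected convex utilities of the loss with error $r$, then averaging its outputs gives excess $O(r)+\tilde O(n^{-1/2})$. With randomization in place of averaging, the best possible exponent in the last term is $2/5$. Both answers rest on an aggregation algorithm in which the number of models enters only at the fast rate of least squares.

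## 1 Introduction

Regression is well understood when a model is scored by its expected squared error. Less is known when the error $(Y-\hat Y)^2$ is summarized by a risk measure that emphasizes large values. Common choices are conditional value-at-risk (CVaR), spectral risk measures and utility-based shortfall risk (UBSR). All are law-invariant and convex.

The usual analysis of these objectives goes through uniform convergence. For $M$ models it gives an excess risk of order $\sqrt{\log M/n}$, whereas the least-squares rate is $\log M/n$. Ramaswamy and Prashanth [1] took another route for UBSR. They bound its excess by a multiple of the error of a black-box expected-loss minimizer, plus a risk estimation error. Their bisection method uses the convexity of the level sets of UBSR in the space of loss distributions. Among convex risk measures, only generalized shortfall risks have this property [2, 3].

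Our main contribution is to determine how guarantees for expected losses transfer to general law-invariant convex risk measures. For Lipschitz risk measures, the results are as follows.

- **From a utility minimizer.** A black box with error $r$ yields excess risk $O(r+\sqrt{\log n/n})$, whatever the model class (Theorem 3). This is impossible with the randomized models used in [1], for which the optimal additive term has exponent $2/5$ (Theorem 4).
- **From least squares.** A least-squares guarantee $r$ implies excess risk $\tilde O(r^{3/4}+n^{-1/2})$ (Theorem 5). The exponent $3/4$ is optimal already for CVaR and for a UBSR (Theorem 6).

Our second contribution, used in both transfers, is an aggregation algorithm that also certifies the risk of its output. For this joint task it is optimal, up to logarithmic factors, for every law-invariant coherent risk measure (Theorems 1 and 2).

**Related work.** Uniform convergence is established for rank-weighted risks in [4], for optimized certainty equivalents in [5], and for Hölder risk functionals in [6]. These bounds involve the square root of the ratio of complexity to sample size. Stochastic and game-based methods for particular risk measures appear in [7, 8, 9, 10]. Fast aggregation for the expected loss is studied in [11, 12, 13, 14]. For CVaR or UBSR, expected-loss results can be combined with a search over a scalar threshold. A general risk measure involves a whole function of thresholds, together with a maximization over mixtures of tail levels.

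We borrow several devices. Algorithm 1 combines exponential weights, the Prod update [15], a multi-scale entropy [16], and threshold experts as in online isotonic regression [17]. Theorem 5 uses the aggregation-of-leaders scheme of [18], and its random-sign argument is related to the lower bounds in [18, 19]. The function $\phi$ below is, in the coherent case, the fundamental function studied in [20].

Section 2 introduces the risk measures, Section 3 treats aggregation, and Section 4 gives the transfer theorems. Section 5 contains the proofs and Section 6 concludes.

## 2 Convex risk measures

Labels and predictions lie in $[0,1]$. The loss of a model $f$ is $Z_f=(Y-f(X))^2$, and samples are i.i.d. The letters $c,C$ denote positive absolute constants. Throughout, $n\ge3$, $\delta\in(0,1)$ and $\Lambda=\log(8n/\delta)$.

Let $\rho$ be a real-valued functional on the bounded random variables of an atomless probability space. We assume that it is monotone, convex and law-invariant, and that $\rho(Z+a)=\rho(Z)+a$ for constants $a$. It is *coherent* if it is also positively homogeneous. We write $\rho(f)=\rho(Z_f)$. The *excess risk* of $f$ over a class $\mathcal H$ is $\rho(f)-\inf_{h\in\mathcal H}\rho(h)$.

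CVaR at tail level $\alpha\in(0,1]$ is [21]
$$
\mathsf C_\alpha(Z)=\min_t\Big\{t+\frac{\mathbb E(Z-t)_+}{\alpha}\Big\}
=\frac1\alpha\max\{\mathbb E[qZ]:0\le q\le1,\ \mathbb Eq=\alpha\}.\tag{1}
$$
The minimum is attained at a $(1-\alpha)$-quantile. Put $\mathsf C_0(Z)=\operatorname{ess\,sup}Z$. The Kusuoka representation [22, 23] states that
$$
\rho(Z)=\max_\mu\Big\{\int \mathsf C_\alpha(Z)\,\mu(d\alpha)-\beta(\mu)\Big\}.\tag{2}
$$
Here $\mu$ ranges over probability measures on $[0,1]$, and $\beta$ is a lower semicontinuous penalty, with values in $\{0,\infty\}$ in the coherent case.

Let $\mathcal M$ be the set of measures that attain (2) for some $[0,1]$-valued $Z$. For $p>0$, with the convention $p/0=\infty$, define
$$
\phi(p)=\sup_{\mu\in\mathcal M}\int\min\{1,p/\alpha\}\,d\mu,
\qquad
\psi(p)=\sup_{\mu\in\mathcal M}\int\min\{1,\sqrt{p/\alpha}\}\,d\mu .
$$
Both functions are nondecreasing and at most one, and $\phi$ is subadditive. For $a\ge1$ and $p\le1$, the definitions give
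$$
\phi(ap)\le a\phi(p),\quad \psi(ap)\le\sqrt a\,\psi(p),\quad
p\le\phi(p)\le\psi(p),\quad \sqrt p\le\psi(p)\le\phi(\sqrt p).\tag{3}
$$
For coherent $\rho$, $\phi(p)$ is the risk of a Bernoulli$(p)$ loss.

We call $\rho$ *$L$-Lipschitz* if $|\rho(Z)-\rho(Z')|\le L\,\mathbb E|Z-Z'|$ for all $[0,2]$-valued $Z,Z'$. Examples are CVaR, spectral risks with bounded spectrum, and the UBSR
$$SR_\lambda(Z)=\inf\{t:\mathbb E\,\ell(Z-t)\le\lambda\},$$
where $\ell$ is finite, convex and nondecreasing, and $\lambda$ is interior to its range.

**Lemma 1.**

(a) Let $Z,Z'$ take values in $[0,1]$ and let $p>0$. If $\mathbb E(Z-t)_+\le\mathbb E(Z'-t)_++p$ for all $t\in[0,1]$, then $\rho(Z)\le\rho(Z')+\phi(p)$.

(b) If $\rho$ is $L$-Lipschitz, then $\phi(p)\le Lp$ and $\psi(p)\le\sqrt{Lp}$.

*Proof.* See Section 5.1.

## 3 Aggregation and risk estimation

### 3.1 The algorithm

Let $\mathcal H$ consist of $M$ models. Put $s=\Lambda/n$ and $p_0=\max\{\log M,16\Lambda\}/n$. If $p_0>1$, return any model and the certificate $\hat v=\rho(0)+1$. Otherwise let $K=\lfloor1/p_0\rfloor$ and $p=1/K$, and for $k=1,\dots,K$ set
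$$
\alpha_k=kp,\qquad\theta_k=\sqrt{s/\alpha_k},\qquad\eta_k=\alpha_k\theta_k,\qquad
\kappa=\frac{s}{\psi(s)},\qquad B=\frac{\phi(p)}p .
$$
For $\mu\in\mathcal M$, let $\mu^\uparrow\in\mathbb R^K$ be the probability vector obtained by rounding each level up to the grid $\{\alpha_k\}$. Define
$$
G(x)=\sup_{\mu\in\mathcal M}\{\langle\mu^\uparrow,x\rangle-\beta(\mu)\},\qquad
D(\nu,\nu')=\sum_k\frac1{\eta_k}\Big(\nu_k\log\frac{\nu_k}{\nu'_k}-\nu_k+\nu_k'\Big).
$$
Let $G^*$ be the convex conjugate of $G$. Coordinates that vanish on all of $\operatorname{dom}G^*$ are omitted from $D$.

> **Algorithm 1: Aggregation under a convex risk measure**
>
> Start with uniform distributions $\pi_1$ on $\mathcal H$, $w_1$ on $\{0,\dots,K\}$, and $\tilde\nu_1$ on $\{1,\dots,K\}$. For $i=1,\dots,n$:
>
> 1. Form a model, thresholds and level weights:
> $$f_i=\sum_h\pi_i(h)h,\qquad t_{ik}=2\sum_{j\ge k}w_{ij},\qquad \nu_i=\arg\min_\nu\{G^*(\nu)+D(\nu,\tilde\nu_i)\}.$$
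> 2. Observe $(x_i,y_i)$ and compute $z_i=(y_i-f_i(x_i))^2$ and
> $$c_{ik}=t_{ik}+\frac{(z_i-t_{ik})_+}{\alpha_k},\qquad a_{ik}=\frac{\nu_{ik}\mathbb I\{z_i>t_{ik}\}}{\alpha_k},\qquad q_i=\sum_ka_{ik}.$$
> 3. Update
> $$\pi_{i+1}(h)\propto\pi_i(h)e^{-q_i(y_i-h(x_i))^2/(2B)},\qquad w_{i+1,j}\propto w_{ij}e^{\kappa\sum_{k\le j}(a_{ik}-\nu_{ik})},$$
> $$\tilde\nu_{i+1,k}=\nu_{ik}(1+\eta_kc_{ik}).$$
>
> Put $V=\frac1n\sum_i[\langle\nu_i,c_i\rangle-G^*(\nu_i)]$. Return $\hat f=\frac1n\sum_if_i$ and $\hat v=V+5\psi(s)+\phi(p)$.

### 3.2 Upper and lower bounds

**Theorem 1.** For every $\rho$ and every data distribution, with probability at least $1-\delta$,
$$
\rho(\hat f)\le\hat v\le\min_{h\in\mathcal H}\rho(h)+6\,\phi\Big(\frac{\log M}n\Big)+34\,\psi\Big(\frac\Lambda n\Big).
$$
For $M=1$, the term involving $\phi$ is omitted.

*Proof.* See Section 5.2.

**Theorem 2.** Let $\rho$ be coherent.

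(a) For each $M\ge2$, there is a class of at most $M$ models on which every learner, under some distribution, has excess risk at least $c\,\phi(\log M/n)$ with probability greater than $1/4$.

(b) There is a one-model class $\{h\}$ with the following property. If a procedure guarantees $\rho(\hat f)\le\hat v\le\rho(h)+\varepsilon$ with probability at least $3/4$ under every distribution, then $\varepsilon\ge c\,\psi(1/n)/\log n$.

(c) For $\rho=\mathsf C_\alpha$ with $1/n\le\alpha\le1/2$, there is a two-model class on which every learner, under some distribution, has excess risk at least $c/\sqrt{\alpha n}$ with probability greater than $1/4$.

*Proof.* See Section 5.3.

**Remark 1 (Comparison with uniform convergence).** For an $L$-Lipschitz risk measure, Theorem 1 gives excess risk $O(L\log M/n+\sqrt{L\Lambda/n})$. Uniform convergence of CDFs [6] gives order $L\sqrt{\log M/n}$. For fixed $L$, the sample size needed for excess $\varepsilon$ falls from $\log M/\varepsilon^2$ to $\log M/\varepsilon+\tilde O(1/\varepsilon^2)$.

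## 4 Risk optimization

### 4.1 Transfer from a utility minimizer

Let $\mathcal H$ now be arbitrary. As in [1], let $\mathcal F$ be the set of loss distributions of randomized mixtures of its members. Put $\rho^*=\inf_{F\in\mathcal F}\rho(F)$, so that $\rho^*\le\inf_{\mathcal H}\rho(h)$.

Let $\mathcal U$ be the set of convex, nondecreasing, 1-Lipschitz functions on $[0,1]$ that vanish at zero. By Bronshtein's theorem [24], for $\varepsilon\le1$ it has a sup-norm $\varepsilon$-net $\mathcal U_\varepsilon\subset\mathcal U$ with $\log|\mathcal U_\varepsilon|\le C\varepsilon^{-1/2}$. Like [1], we assume that the black box is accurate on all the calls made to it.

**(A1)** For each $u\in\mathcal U_\varepsilon$ we are given a model $g_u$, independent of our $n$ samples, such that
$$\mathbb E\,u(Z_{g_u})\le\inf_{h\in\mathcal H}\mathbb E\,u(Z_h)+r.$$

The error $r>0$ need not be known, and $g_u$ need not belong to $\mathcal H$. The calls are nonadaptive and do not depend on $\rho$.

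**Theorem 3.** Suppose (A1) holds with $\varepsilon=n^{-1/2}$. From $n$ samples one can construct a convex combination $\hat f$ of the models $g_u$ such that, with probability at least $1-\delta$,
$$
\rho(\hat f)\le\rho^*+\phi(r)+C\phi\big(\sqrt{\Lambda/n}\big).
$$
If $\rho$ is $L$-Lipschitz, the excess is at most $Lr+CL\sqrt{\Lambda/n}$.

*Proof.* See Section 5.4.

The model in Theorem 3 averages predictions, so its loss distribution can lie outside $\mathcal F$. The next result shows that leaving $\mathcal F$ is necessary.

**Theorem 4.**

(a) Suppose (A1) holds with $\varepsilon=n^{-2/5}$. From $n$ samples one can construct a randomized mixture of the $g_u$ whose risk, with probability at least $1-\delta$, is at most
$$\rho^*+\phi(r)+C\phi\big(n^{-2/5}+\sqrt{\Lambda/n}\big).$$

(b) Let $\rho(Z)=\mathbb E\max\{Z,Z'\}$, where $Z'$ is an independent copy of $Z$. This is a 2-Lipschitz spectral risk. For every $r\in[n^{-1},n^{-2/5}]$, there are a class $\mathcal H$, a family of distributions, and a black box whose error is at most $r$ for every $u\in\mathcal U$ under each distribution, with the following property. Every learner that returns a randomized mixture of $\mathcal H$, using $n$ samples and any number of calls, has excess risk at least $c\,r^{1/6}n^{-1/3}$ with probability at least $1/2$ under one of the distributions.

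*Proof.* See Section 5.5.

Taking $r=n^{-b}$ with $b$ slightly above $2/5$ shows that randomized models admit no bound of the form $O(r+n^{-b})$ with $b>2/5$.

### 4.2 Transfer from least squares

We next assume only a guarantee for the ordinary square loss. The guarantee must cover labels somewhat outside the range of the models.

**(A2)** The class $\mathcal H$ is countable and its members take values in $[1/4,3/4]$. Some learner with $n$ samples has expected excess square loss at most $r$ over $\mathcal H$, under every distribution with $Y\in[0,1]$.

Countability serves only to ensure measurability. The learner may return models outside $\mathcal H$.

**Theorem 5.** Suppose (A2) holds. For every $\rho$, there is a learner with $3n$ samples such that, under every distribution and with probability at least $1-\delta$,
$$
\rho(\hat f)\le\inf_{h\in\mathcal H}\rho(h)+C\phi\Big((r\log n)^{3/4}+\sqrt{\Lambda/n}\Big).
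$$

*Proof.* See Section 5.6.

**Theorem 6.** Let $\rho$ be either $\mathsf C_{1/2}$ or the UBSR with $\ell(x)=x_+$ and $\lambda=1/100$. For every $n$ and $\gamma\in(0,1/32]$, there is a finite class that satisfies (A2) with $r=7\gamma^{4/3}$ and has the following property. Every learner with $3n$ samples, under some distribution, has excess risk at least $\gamma/80$ with probability greater than $1/4$.

*Proof.* See Section 5.7.

Thus the exponent $3/4$ is optimal. The term $n^{-1/2}$ is also necessary. After the rescaling $y\mapsto(1+2y)/4$, the two-model class of Theorem 2(c) satisfies (A2) with $r=O(1/n)$ [12].

## 5 Proofs

We use the standard inequalities of Pinsker and Fano and the Varshamov–Gilbert bound; see [25].

### 5.1 Proof of Lemma 1

For (a), formula (1) gives $\mathsf C_\alpha(Z)-\mathsf C_\alpha(Z')\le\min\{1,p/\alpha\}$. Integrate against a maximizer of (2) for $Z$.

For (b), let $\mu$ attain (2) for a $[0,1]$-valued $Z$. For $p\le1$, let $A$ be an event of probability $p$ on which $Z$ takes its largest values. Then $\mathsf C_\alpha(Z+\mathbb I_A)=\mathsf C_\alpha(Z)+\min\{1,p/\alpha\}$. Hence
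$$\int\min\{1,p/\alpha\}\,d\mu\le\rho(Z+\mathbb I_A)-\rho(Z)\le Lp.$$
The case $p>1$ follows from $\phi(p)=\phi(1)$. Jensen's inequality gives $\psi\le\sqrt\phi$. ∎

### 5.2 Proof of Theorem 1

If $p_0>1$, the claimed error is at least one and there is nothing to prove. Otherwise $p_0\le p\le2p_0$ and $\theta_k\le1/4$. Write $\psi=\psi(s)$ and $\mathsf C(f)=(\mathsf C_{\alpha_k}(Z_f))_k$. Let $\mathbb E_i$ denote expectation given the first $i-1$ samples.

**Step 1: Discretization.** The map $\alpha\mapsto\alpha\mathsf C_\alpha(Z_f)$ is nondecreasing. If $\alpha$ is rounded up to $\alpha_k$, it follows that
$$0\le\mathsf C_\alpha(Z_f)-\mathsf C_{\alpha_k}(Z_f)\le1-\alpha/\alpha_k\le\min\{1,p/\alpha\}.$$
Therefore
$$
G(\mathsf C(f))\le\rho(f)\le G(\mathsf C(f))+\phi(p).\tag{4}
$$
Each $\nu\in\operatorname{dom}G^*$ lies in the closed convex hull of the vectors $\mu^\uparrow$. It is thus a probability vector with
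$$
\langle\nu,\theta\rangle\le\psi,\qquad\sum_k\nu_k/\alpha_k\le B.\tag{5}
$$
Suppose $0\le a_k\le\nu_k/\alpha_k$ and $q=\sum_ka_k$. Since $\theta$ is decreasing,
$$\kappa\sum_{l\ge k}a_l\le\psi^{-1}\sum_{l\ge k}\nu_l\theta_l^2\le\theta_k.$$
Combining this with $q^2\le2\sum_ka_k\sum_{l\ge k}a_l$ gives
$$
\kappa q\le1,\qquad\kappa q^2\le2\langle a,\theta\rangle.\tag{6}
$$
We also have $\kappa\le\psi$, $\Lambda/\kappa=n\psi$ and $\Lambda/(n\eta_k)=\theta_k$.

**Step 2: Validity of the certificate.** Fix $\nu\in\operatorname{dom}G^*$. The retained coordinates of $\nu_i$ are positive, because $x\log x$ has slope $-\infty$ at zero. First-order optimality of $\nu_i$ gives the Bregman inequality
$$D(\nu,\nu_i)\le D(\nu,\tilde\nu_i)+G^*(\nu)-G^*(\nu_i).$$
Direct substitution gives
$$D(\nu,\tilde\nu_{i+1})=D(\nu,\nu_i)+\langle\nu_i,c_i\rangle-\sum_k\frac{\nu_k}{\eta_k}\log(1+\eta_kc_{ik}).$$
Moreover,
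$$\frac{D(\nu,\tilde\nu_1)}n\le\sum_k\frac{\theta_k}\Lambda\Big(\nu_k\log K+\frac1K\Big)\le\psi+\frac{2\sqrt s}\Lambda\le2\psi.$$
Summing over $i$, we obtain
$$
\sum_k\frac{\nu_k}{n\eta_k}\sum_i\log(1+\eta_kc_{ik})-G^*(\nu)\le V+2\psi.\tag{7}
$$

Since $0\le\eta_kc_{ik}\le2\theta_k$,
$$\mathbb E_i(1+\eta_kc_{ik})^{-1}\le\exp\Big(-\frac{\eta_k\mathbb E_ic_{ik}}{1+2\theta_k}\Big).$$
By (1), $\mathbb E_ic_{ik}\ge\mathsf C_{\alpha_k}(Z_{f_i})$. By convexity, the average of the right side over $i$ is at least $\mathsf C_{\alpha_k}(Z_{\hat f})$. Apply Markov's inequality to the associated exponential supermartingale, and take a union bound over $k$. With probability at least $1-\delta/2$, for all $k$,
$$
\frac1{n\eta_k}\sum_i\log(1+\eta_kc_{ik})\ge\frac{\mathsf C_{\alpha_k}(Z_{\hat f})}{1+2\theta_k}-\theta_k\ge\mathsf C_{\alpha_k}(Z_{\hat f})-3\theta_k.
$$
Insert this in (7), use (5), and take the supremum over $\nu$. This gives $G(\mathsf C(\hat f))\le V+5\psi$. By (4), $\rho(\hat f)\le\hat v$.

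**Step 3: The model weights.** Let $h$ minimize $\rho$ over $\mathcal H$, and put $z_i^*=(y_i-h(x_i))^2$. By (5), $q_i/(2B)\le1/2$. For $0\le b\le1/2$, the map $x\mapsto e^{-b(y-x)^2}$ is concave on $[0,1]$. The normalizing constant in the update of $\pi_i$ is therefore at most $e^{-q_iz_i/(2B)}$. Since $\pi_{n+1}(h)\le1$,
$$
\sum_iq_i(z_i-z_i^*)\le2B\log M\le2n\phi(p).\tag{8}
$$

**Step 4: The thresholds.** Put $m_{ij}=\sum_{k\le j}(a_{ik}-\nu_{ik})\in[-1,q_i]$. Bound the normalizing constant in the update of $w_i$ using $e^x\le1+x+x^2$ for $x\le1$. For every probability vector $w$, this and (6) give
$$
\sum_i\langle w-w_i,m_i\rangle\le\frac{\log(K+1)}\kappa+\kappa\sum_i(1+q_i^2)\le2n\psi+2\sum_i\langle a_i,\theta\rangle.
$$
Every nonincreasing $t\in[0,2]^K$ has the form $t_k=2\sum_{j\ge k}w_j$. For every such $t$, therefore,
$$\sum_i\langle t-t_i,a_i-\nu_i\rangle\le4n\psi+4\sum_i\langle a_i,\theta\rangle.$$
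Let $t_k^*\in[0,1]$ be nonincreasing $(1-\alpha_k)$-quantiles of $Z_h$, and choose $t=t^*+4\theta$. The terms $\langle a_i,\theta\rangle$ cancel, and (5) yields
$$
\sum_i\langle t^*-t_i,a_i-\nu_i\rangle\le8n\psi.\tag{9}
$$

**Step 5: Size of the certificate.** Let $\xi_i=\sum_k\nu_{ik}(z_i^*-t_k^*)_+/\alpha_k$. Then
$$\langle\nu_i,c_i\rangle=q_iz_i-\langle t_i,a_i-\nu_i\rangle,\qquad
q_iz_i^*-\langle t^*,a_i-\nu_i\rangle\le\langle\nu_i,t^*\rangle+\xi_i.$$
By (8) and (9),
$$\sum_i\langle\nu_i,c_i\rangle\le\sum_i\big(\langle\nu_i,t^*\rangle+\xi_i\big)+2n\phi(p)+8n\psi.$$
Apply (6) with $a_k=\nu_{ik}\mathbb I\{z_i^*>t_k^*\}/\alpha_k$. Since $\mathbb P(Z_h>t_k^*)\le\alpha_k$, we get $\kappa\xi_i\le1$ and $\kappa\mathbb E_i\xi_i^2\le2\psi$. Hence $\mathbb E_ie^{\kappa\xi_i}\le e^{\kappa(\mathbb E_i\xi_i+2\psi)}$. With probability at least $1-\delta/2$, it follows that $\sum_i(\xi_i-\mathbb E_i\xi_i)\le3n\psi$.

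Finally,
$$\langle\nu_i,t^*\rangle+\mathbb E_i\xi_i-G^*(\nu_i)=\langle\nu_i,\mathsf C(h)\rangle-G^*(\nu_i)\le\rho(h).$$
Thus $\hat v\le\rho(h)+3\phi(p)+16\psi$. By (3), $\phi(p)\le2\phi(\log M/n)$ if $\log M\ge16\Lambda$, and $\phi(p)\le6\psi$ otherwise. ∎

### 5.3 Proof of Theorem 2

**(a)** Let $d=\lfloor\log_2M\rfloor$ and $p=\min\{1,d/n\}$. Let $\mathcal H$ consist of all binary functions on $\{0,\dots,d\}$ that vanish at zero. Give each nonzero point mass $p/(4d)$, and let $Y=h(X)$ for a uniformly random $h\in\mathcal H$. The optimal risk is zero.

Each nonzero point is unseen with probability at least $3/4$. If it is unseen, its loss is at least $1/4$ with probability at least $1/2$. The fraction of nonzero points with such a loss has mean at least $3/8$, so it is at least $1/8$ with probability at least $2/7$. On that event $\rho(\hat f)\ge\phi(p/32)/4\ge\phi(p)/128$.

**(b)** Let $X$ be Bernoulli$(p)$. Let $Y=0$ if $X=0$, and let $Y$ be a fair bit if $X=1$. Take $h(x)=x/2$. By conditional Jensen in (1), every $f$ satisfies
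$$\rho(f)\ge\rho(\mathbb E[Z_f\mid X])\ge\rho(h).$$
So $\hat v\in[\rho(h),\rho(h)+\varepsilon]$ with probability at least $3/4$. Here $\rho(h)=\phi(p)/4$ for $p>0$, and $\rho(h)=0$ for $p=0$.

Write $p=\sin^2\omega$. Two angles at distance $\tau\le1/(4\sqrt n)$ give Hellinger affinity $\cos\tau$. Their sample laws are within total variation $\sqrt{1-\cos^{2n}\tau}\le1/4$. The two intervals for $\hat v$ must then intersect, so the optimal risks differ by at most $\varepsilon$.

Any $p\ge1/n$ is reached from zero in at most $8\sqrt{np}$ such steps. Hence $\phi(p)\le32\varepsilon\sqrt{np}$, and in particular $n^{-1/2}\le32\varepsilon$. Since $\mu([0,p])\le\phi(p)$ for $\mu\in\mathcal M$,
$$
\int\min\{1,(n\alpha)^{-1/2}\}\,d\mu=n^{-1/2}+\int_{1/n}^1\frac{\mu([0,p])}{2p\sqrt{np}}\,dp\le32\varepsilon\big(1+\tfrac12\log n\big).
$$

**(c)** Keep the conditional laws of part (b) at $X=0,1$. Add a point $X=2$ of mass $m=\frac14\sqrt{\alpha/n}$, at which $Y=1/2$ with probability $1/4$ and $Y=0$ otherwise. Let $X=1$ have mass $\alpha-m$ under $P_0$ and $\alpha-m/4$ under $P_1$. The two models are $h_0=(0,\frac12,\frac18)$ and $h_1=(0,\frac12,\frac14)$. Write $a=f(2)$.

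Under $P_0$, use $q=\mathbb I\{X\ne0\}$ in (1). This choice is optimal for $h_0$, so the excess risk of $f$ is at least $(m/\alpha)(a-1/8)^2$.

Under $P_1$, let $q$ select $\{X=1\}$ and mass $m/4$ of the worse label at $X=2$. This choice is optimal for $h_1$, so the excess risk is at least
$$\frac m{4\alpha}\Big[\big(\tfrac14+|a-\tfrac14|\big)^2-\tfrac1{16}\Big]\ge\frac m{8\alpha}|a-\tfrac14|.$$

An excess below $m/(256\alpha)$ thus requires $a<3/16$ under $P_0$ and $a>3/16$ under $P_1$. But $\chi^2(P_1\|P_0)\le2m^2/\alpha=1/(8n)$, so the sample laws are within total variation $1/4$. One of the two failure probabilities is at least $3/8$. ∎

### 5.4 Proof of Theorem 3

Fix $Z$ with law in $\mathcal F$. Put $S(t)=\mathbb E(Z-t)_+$. For a probability vector $\pi$ on $\mathcal U_\varepsilon$, put $S_\pi(t)=\sum_u\pi_u\mathbb E(Z_{g_u}-t)_+$.

For each probability measure $\tau$ on $[0,1]$, the function $u_\tau(z)=\int(z-t)_+\tau(dt)$ belongs to $\mathcal U$. Apply (A1) to its nearest net point $u$. This gives $\mathbb Eu_\tau(Z_{g_u})\le\mathbb Eu_\tau(Z)+r+2\varepsilon$. By the minimax theorem, a single $\pi$ therefore satisfies
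$$
S_\pi(t)\le S(t)+r+2\varepsilon\qquad\text{for all }t\in[0,1].\tag{10}
$$

We now make $\pi$ sparse. Let $m=\lceil\varepsilon^{-1/2}\rceil$. Take as knots the multiples of $1/m$ in $[0,1]$ and the $j/m$-quantiles of $Z$ for $0<j<m$. There are at most $2m$ knots. Between consecutive knots, both $t$ and the slope of $S$ vary by at most $1/m$. So the piecewise linear interpolant of $S$ exceeds $S$ by at most $\varepsilon$.

By Carathéodory's theorem, we can replace $\pi$ by a vector with at most $2m+1$ nonzero entries without changing $S_\pi$ at the knots. The new $S_\pi$ is convex and lies below its own interpolant, so $S_\pi\le S+r+3\varepsilon$. Round its weights to multiples of $1/N$, where $N=\lceil(2m+1)/\varepsilon\rceil$. This moves mass at most $\varepsilon$ and leaves $S_\pi\le S+r+4\varepsilon$.

Let $\mathcal G$ be the set of models $f_\pi=\sum_u\pi_ug_u$ over all such sparse, rounded vectors. This set does not depend on $Z$, and
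$$\log|\mathcal G|\le(2m+1)\log\big(|\mathcal U_\varepsilon|(N+1)\big)\le C/\varepsilon=C\sqrt n.$$
By Jensen's inequality, $\mathbb E(Z_{f_\pi}-t)_+\le S_\pi(t)$. Lemma 1 gives $\min_{f\in\mathcal G}\rho(f)\le\rho^*+\phi(r+4\varepsilon)$.

Run Algorithm 1 on $\mathcal G$. With probability at least $1-\delta$, its excess over $\mathcal G$ is at most $6\phi(C/\sqrt n)+34\psi(\Lambda/n)$. The result follows from (3) and subadditivity of $\phi$. ∎

### 5.5 Proof of Theorem 4

**(a)** Let $e=\sqrt{\log(2|\mathcal U_\varepsilon|/\delta)/(2n)}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\delta$, every $g_u$ has empirical loss CDF within $e$ of its true CDF. The same then holds for all mixtures, whose risks are estimated within $\phi(e)$ by Lemma 1.

Choose a mixture that minimizes empirical risk to within $1/n$. By (10), its risk is at most $\rho^*+\phi(r+2\varepsilon)+2\phi(e)+1/n$. Finally, $e\le C(n^{-2/5}+\sqrt{\Lambda/n})$.

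**(b)** Norms in this proof are Lebesgue $L^2$ norms. For a CDF $F$ on $[0,1]$, we have $\rho(F)=1-\|F\|^2$.

*The class.* Let $\mathcal V$ be the compact convex set of 1-Lipschitz functions on $[1/2,1]$ that vanish at both endpoints and satisfy $\int xv(x)\,dx=0$. They obey $\|v\|^2\le1/96$. For $a\in[0,1/2]$, let $F_{a,v}$ be the CDF equal to $a$ on $[0,1/2)$ and to $x+v(x)$ on $[1/2,1]$. Then
$$\|F_{a,v}\|^2=a^2/2+7/24+\|v\|^2.$$
Put $a(v)=(1/16-2\|v\|^2)^{1/2}\in[1/5,1/4]$. All the laws $F_{a(v),v}$ have the same risk $\rho_0$.

Let $\vartheta=(rn^{2/5})^{5/6}\in[n^{-1/2},1]$ and $J=\lceil C_0(n\vartheta^2)^{1/5}\rceil$, where $C_0$ is a large constant. Fix a nonzero 1-Lipschitz function supported on $[0,1/2]$ whose zeroth and first moments vanish. Shrink its width and height by the factor $J$, and place $J$ disjoint copies in $[1/2,1]$.

The Varshamov–Gilbert bound, applied to sums of these copies, gives $v_1,\dots,v_N\in\mathcal V$ with $N\ge2^{J/8}$ and pairwise distances greater than $2\sqrt\zeta$. Here $\zeta=c_0J^{-2}$ for an absolute constant $c_0\le1/10$. The functions
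$$\chi_j(v)=(1-\|v-v_j\|^2/\zeta)_+$$
have disjoint supports.

Let $Y=0$ and $X=(U,\sigma_1,\dots,\sigma_N)$. The coordinates are independent, $U$ is uniform on $[0,1]$, and the $\sigma_j$ are signs. Define $h_v(X)^2$ to be the $U$-quantile of $F_{a',v}$, where $a'=a(v)+\frac18\sum_j\chi_j(v)\sigma_j$. Let $\mathcal H=\{h_v:v\in\mathcal V\}$.

Under $P_j$, let $\mathbb E\sigma_j=8\vartheta\zeta$ and let the other signs be fair. The loss of $h_v$ then has CDF $F_{a_j(v),v}$, where $a_j(v)=a(v)+\vartheta\zeta\chi_j(v)$.

*The black box.* We have $\int u\,dF=u(1)-\int u'F$. Minimizing expected utility under $P_j$ thus means maximizing $u(1/2)a_j(v)+\langle u',v\rangle$. Let the black box return $h_{\hat v}$, where $\hat v$ maximizes $u(1/2)a(v)+\langle u',v\rangle$. This answer does not depend on $j$.

The function $a(v)+4\|v\|^2$ is concave, being a concave nonincreasing function of $\|v\|^2$. Also, $\zeta\chi_j$ is $2\sqrt\zeta$-Lipschitz. Writing $d=\|v-\hat v\|$, the error under $P_j$ is at most
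$$u(1/2)\max_{d\ge0}\{2\vartheta\sqrt\zeta\,d-4d^2\}\le\vartheta^2\zeta/8\le r.$$

*The lower bound.* Under $P_j$,
$$\rho_0-\rho(h_v)=\tfrac12\big(a_j(v)^2-a(v)^2\big)\in\big[\tfrac15,\tfrac3{10}\big]\cdot\vartheta\zeta\chi_j(v).$$
Since $\rho$ is concave in the CDF, a mixture $\pi$ has risk at least $\rho_0-\frac3{10}\vartheta\zeta\int\chi_j\,d\pi$. Comparison with $h_{v_j}$ shows that an excess below $\vartheta\zeta/20$ forces $\int\chi_j\,d\pi>1/2$. This identifies $j$.

For a uniform index $j$, the sample carries mutual information at most $64n\vartheta^2\zeta^2\le64J/C_0^5$. For large $C_0$, Fano's inequality shows that identification fails with probability at least $1/2$. Finally, $\vartheta\zeta\ge c\,\vartheta^{1/5}n^{-2/5}=c\,r^{1/6}n^{-1/3}$. ∎

### 5.6 Proof of Theorem 5

We may assume $r\ge(\log n)/n$, since increasing $r$ to this value changes the bound only by a constant factor. Put $\bar r=r\log n+\Lambda/n$. We may also assume $\bar r\le1$, since otherwise the bound is trivial. Write $P$ and $P_n$ for population and empirical averages.

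**Step 1: A covering bound.** Fix a finitely supported law $Q$ on the input space and $\tau\ge\sqrt{8r}$. Suppose $N$ members of $\mathcal H$ lie in an $L^2(Q)$ ball of radius $2\tau$ and have pairwise distances greater than $\tau$.

Fix an input $x_0$. At least $N'\ge N\sqrt r$ of these models have values at $x_0$ in a common interval of length $\sqrt r$. Under
$$Q'=wQ+(1-w)\delta_{x_0},\qquad w=8r/\tau^2,$$
their pairwise squared distances lie in $(8r,129r]$.

For each of these models $h$, let $X\sim Q'$ and $Y\mid X\sim\text{Bernoulli}(h(X))$. The learner of (A2) satisfies $\mathbb E\|\hat f-h\|_{Q'}^2\le r$. By Markov's inequality, the nearest of the $N'$ models is $h$ with probability at least $1/2$.

The models take values in $[1/4,3/4]$, so the pairwise Kullback–Leibler divergences are at most $Cr$ per sample. Fano's inequality gives $\log N'\le Cnr$, and hence $\log N\le Cnr$.

Apply this bound successively at dyadic radii. For every such $Q$, the class $\mathcal H$ then has a $\sqrt{8r}$-net in $L^2(Q)$, contained in $\mathcal H$, of size at most
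$$
\exp(Cnr\log n).\tag{11}
$$

**Step 2: Empirical and population distances.** Let $W$ be either $\sup_f(Pf^2-12P_nf^2)$ or $\sup_f(P_nf^2-12Pf^2)$, where $f$ ranges over $\mathcal H-\mathcal H$. We claim that
$$
\mathbb Ee^{nW/4}\le\exp(Cnr\log n).\tag{12}
$$
By Jensen's inequality, it suffices to treat $\sup_f(P_n'f^2-12P_nf^2)$, where $P_n'$ comes from an independent sample. Use (11) on the $2n$ pooled points to approximate each $f$ by a difference $g$ of two net points. Since $g^2/2-(f-g)^2\le f^2\le2g^2+2(f-g)^2$,
$$P_n'f^2-12P_nf^2\le2(P_n'g^2-3P_ng^2)+Cr.$$
Now swap paired observations at random, which leaves the net unchanged. A pair with values $a,b\in[0,1]$ of $g^2$ contributes $\pm2(a-b)-(a+b)$ to $n(P_n'g^2-3P_ng^2)$. Because $e^{-(a+b)/2}\cosh(a-b)\le1$,
$$\mathbb E_{\rm swap}\exp\big(\tfrac n2(P_n'g^2-3P_ng^2)\big)\le1.$$
Summing over $g$ proves (12).

**Step 3: Local Rademacher complexity.** Fix $h_0\in\mathcal H$, inputs $x_1,\dots,x_n$ and $b\in(0,1]$. Draw independent fair signs $\sigma_1,\dots,\sigma_n$. Consider the distribution that picks a uniform index $I$ and sets
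$$X=x_I,\qquad Y=h_0(x_I)+\xi/4,$$
where $\xi$ is a sign with conditional mean $b\sigma_I$. With $\Delta_i(f)=f(x_i)-h_0(x_i)$, the improvement of $f$ over $h_0$ in expected square loss is
$$\frac1n\sum_i\Big[\frac b2\sigma_i\Delta_i(f)-\Delta_i(f)^2\Big].$$

Give a learner $n$ samples together with their indices, and let $m_i$ be the posterior mean of $\sigma_i$. Index $i$ is seen once on average, and each visit carries mutual information at most $b^2$ about $\sigma_i$. Pinsker's inequality gives $\mathbb Em_i^2\le2b^2$. Maximizing the posterior mean of each summand gives $b^2m_i^2/16$. So no learner has expected improvement greater than $b^4/8$. By (A2),
$$
\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1n\sum_i\Big[\frac b2\sigma_i\Delta_i(h)-\Delta_i(h)^2\Big]\le r+\frac{b^4}8.\tag{13}
$$

Suppose $\mathcal H'\subset\mathcal H$ satisfies $\sup_{h\in\mathcal H'}P(h-h_0)^2\le C\bar r$. By (12), $\mathbb E\sup_{h\in\mathcal H'}P_n(h-h_0)^2\le C\bar r$. Average (13) over i.i.d. inputs and take $b=\bar r^{1/4}$. This gives
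$$
\mathfrak R(\mathcal H'):=\mathbb E\sup_{h\in\mathcal H'}\frac1n\sum_i\sigma_ih(X_i)\le\frac2b\Big(r+\frac{b^4}8+C\bar r\Big)\le C\bar r^{3/4}.\tag{14}
$$

**Step 4: The learner.** Split the data into three samples of size $n$.

1. Use the first to cover $\mathcal H$ by empirical balls as in (11).
2. Use the second to select, in each ball, a model that minimizes $\rho$ of the empirical loss distribution to within $1/n$.
3. Use the third to run Algorithm 1 on the selected models, with confidence parameter $\delta/3$.

Fix a comparator $h^*\in\mathcal H$ and a ball $\mathcal H'$ containing it. By (12), with probability at least $1-\delta/3$, all balls have squared population radius at most $C\bar r$. Condition on a first sample with this property, so that (14) applies.

By two applications of the contraction inequality, the class $\{(Z_h-t)_+:h\in\mathcal H',\ t\in[0,1]\}$ has Rademacher complexity at most $2\mathfrak R(\mathcal H')+n^{-1/2}$. Symmetrization and the bounded-differences inequality show that, with probability at least $1-\delta/3$ over the second sample,
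$$\sup_{h\in\mathcal H',\,t\in[0,1]}|(P_n-P)(Z_h-t)_+|\le e:=C\bar r^{3/4}+C\sqrt{\Lambda/n}.$$
By Lemma 1, the model selected in $\mathcal H'$ has risk at most $\rho(h^*)+2\phi(e)+1/n$. By Theorem 1 and (11), aggregation adds at most $6\phi(Cr\log n)+C\psi(\Lambda/n)$.

Apply (3) and $\bar r\le1$, and let $\rho(h^*)$ decrease to the infimum. ∎

### 5.7 Proof of Theorem 6

Let $d=12n$. On $\{0,\dots,d\}$, take all models with $h_\sigma(0)=1/2$ and $h_\sigma(j)=1/2+\gamma\sigma_j$, where $\sigma\in\{\pm1\}^d$.

**The least-squares bound.** Put $a=\gamma^{2/3}$. At an observed point $j\ne0$, predict $1/2+a(y-1/2)$, where $y$ is the first label seen there. Elsewhere predict $1/2$.

Fix any distribution. Let $p_j=\mathbb P(X=j)$ and $m_j=\mathbb E[Y\mid X=j]-1/2$, ignoring points of mass zero. Point $j$ is observed with probability $s_j\ge np_j/(1+np_j)$.

Relative to predicting $1/2$ at $j$, a model in the class gains at most $2\gamma|m_j|$. The learner gains at least $2as_jm_j^2-a^2/4$ in expectation. Maximizing the difference over $m_j$ bounds the expected excess square loss by
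$$
\frac{a^2}4+\sum_{j\ge1}\frac{p_j\gamma^2}{2as_j}\le\frac{a^2}4+\frac{\gamma^2}{2a}\Big(1+\frac dn\Big)\le7\gamma^{4/3}.
$$

**The risk bound.** Put $t=(1/4+\gamma)^2$, and define $w$ by $w\big((1/2-\gamma)^2-t\big)=1/100$. Then $w\le1/10$ and $w(1-2\gamma)\ge1/20$. Let $P_\sigma$ be the following mixture, in which each $\pm$ is a fair sign.

- With probability $w$, $X$ is uniform on $\{1,\dots,d\}$ and $Y=(1+\sigma_X)/2$.
- With probability $4w$, $X$ is uniform on $\{1,\dots,d\}$ and $Y=1/2\pm1/4$.
- With probability $1-5w$, $X=0$ and $Y=1/2\pm\sqrt t$.

Let $A(f)=\mathbb E[(Z_f-t)_+\mathbb I\{X\ne0\}]$, so that $A(h_\sigma)=1/100$. Put $\Delta_j=f(j)-1/2$, and let $\bar\Delta_j$ be its projection onto $[-\gamma,\gamma]$. Tangent-line bounds in the first two components give
$$
\begin{aligned}
A(f)-A(h_\sigma)&\ge\frac wd\sum_j\big[(1-2\gamma)(\gamma-\sigma_j\Delta_j)+(|\Delta_j|-\gamma)_+\big]\\
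&\ge\frac1{20d}\sum_j(\gamma-\sigma_j\bar\Delta_j).
\end{aligned}
$$
Draw $\sigma$ uniformly. At least $3d/4$ of the nonzero points are unseen. The average of $\gamma-\sigma_j\bar\Delta_j$ therefore has mean at least $3\gamma/4$. It lies in $[0,2\gamma]$, so it is at least $\gamma/4$ with probability at least $2/7$. On this event,
$$A(\hat f)-A(h_\sigma)\ge\gamma/80.$$

For the UBSR, $\rho(h_\sigma)=t$. The map $t'\mapsto\mathbb E(Z_{\hat f}-t')_+$ is nonincreasing and 1-Lipschitz, and its value at $t$ is at least $\lambda+\gamma/80$. Hence $\rho(\hat f)\ge t+\gamma/80$.

For CVaR, (1) gives $\rho(h_\sigma)\le t+2A(h_\sigma)$. In the dual formula, take $q=\mathbb I\{Z_{\hat f}>t\}$ on $\{X\ne0\}$, and take $q$ constant on $\{X=0\}$ so that $\mathbb Eq=1/2$. This is possible because $5w\le1/2$. Since $\mathbb E[Z_{\hat f}\mid X=0]\ge t$, we obtain $\rho(\hat f)\ge t+2A(\hat f)$.

In both cases, averaging over $\sigma$ gives a distribution with the stated property. ∎

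## 6 Conclusions

We showed that the black-box transfer proposed for UBSR in [1] extends to all law-invariant convex risk measures, provided predictions may be averaged. When only least-squares accuracy $r$ is known, the worst-case excess for Lipschitz risk measures is $r^{3/4}+n^{-1/2}$, up to logarithmic factors.

These are statistical results for bounded regression. The construction in Theorem 3 makes $\exp(O(n^{1/4}))$ black-box calls and aggregates $\exp(O(\sqrt n))$ models, and Theorem 5 constructs a cover of the class. We do not know whether efficient reductions attain the same bounds. We also leave open which risk measures admit a better exponent than $3/4$, and which avoid the $n^{-1/2}$ term when no certificate is required.
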